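\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{ass}{{Assumption $\mathcal{A}$.\negthickspace}}
\newenvironment{proof}[1][\negthickspace]{\par\noindent\textbf{Proof\thickspace#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fp}{f_{\text{param}}}

\begin{document}

\title{What model confidence measures: Exact posterior rates for the
working model of a corrected likelihood with Gaussian ARMA data}
\author{Claude}
\date{Autonomous unpublished manuscript}
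\maketitle

\begin{abstract}
\textbf{Abstract.}
The corrected likelihood procedure of Kirch, Edwards, Meier and Meyer
writes a spectral density as a Bernstein polynomial times the $\eta$-th
power of an AR($p$) spectral density, and interprets $\eta\in[0,1]$ as
confidence in the autoregressive model. The correction can compensate
for any choice of $\eta$ and of the AR coefficients. We show for
Gaussian data that their joint posterior can nevertheless concentrate,
namely on the exponent and the positions of the complex singularities of
the spectral density. For every causal and invertible ARMA($p,q$) process
of minimal orders with $p,q\geq1$ and simple autoregressive roots, $\eta$
tends to one although the AR($p$) working model is wrong. The exact
posterior rate is $n^{-1/2}R^{(1+o(1))\log n/(2\log\log n)}$ with an
explicit $R>1$, which misses the parametric rate by more than any power
of $\log n$. Smoothness cannot replace the assumption on the
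singularities: for a Baire-generic spectral density in the classes
covered by the original consistency theorem, the posterior concentrates
at every value of the working parameters along some subsequence.
\end{abstract}

\section{Introduction}
A common compromise between parametric and nonparametric inference is to
multiply a parametric curve by a nonparametric correction. The first
factor is meant to describe the dominant features, so that the second is
easy to estimate. Examples are density estimation with a parametric
start \citep{HG95} and the autoregressive-aided periodogram bootstrap
\citep{KP03}. If the two factors are fitted one after the other, the
first has a clear meaning as the best parametric fit. If they are
inferred jointly, this meaning is lost, since a change in one factor can
be undone by the other.

For Bayesian spectral analysis such a product was proposed by
\citet{K19}. They model the spectral density as
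$f=c\,\fp(\cdot\,;\ba)^\eta$, where $\fp$ belongs to an AR($p$) working
model with coefficients $\ba$, and $c$ has the Bernstein--Dirichlet prior
of \citet{P99} and \citet{CGR04a}. The exponent $\eta$ is called the model
confidence. They prove posterior consistency of $c$ for fixed
$\theta=(\ba,\eta)$. In their numerical work, however, $\theta$ has a
prior, and the average posterior value of $\eta$ is reported as an
indication of the quality of the working model. \citet{T23} extend
consistency to non-Gaussian data, again with the working model and
confidence fixed. \citet{L24} prove contiguity for a multivariate version
of the likelihood. Contraction rates for Bernstein priors, as in
\citet{KV08} and \citet{M20}, concern the density or spectral density
itself. We know of no result on the posterior of $\theta$.

It is known in other settings that the prior can choose between
equivalent descriptions of the truth. \citet{RM11} show this for
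overfitted mixtures. Closest to our problem, \citet{TW16} show that a
simplified version of Kennedy--O'Hagan calibration selects the parameter
whose discrepancy function has the smallest reproducing kernel norm. In
mixtures of a parametric and a nonparametric prior, such as those of
\citet{W24}, the posterior weight of the parametric model vanishes when
that model is wrong. One might expect a misspecified working model to
keep $\eta$ away from one in a similar way.

We show that this is false, and we determine how far the consistency
theorem for $c$ extends to the joint prior. All results are for Gaussian
data. First, suppose that the spectral density is the $\eta_0$-th power
of an AR($p$) spectral density with simple roots, times a background that
does not vanish at the resulting singularities. If the background is
entire, or if it is analytic and the peaks are sufficiently sharp, then
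the posterior finds these roots and the exponent $\eta_0$. This is a
Bayesian counterpart of the theorem of \citet{dM02}, by which the
denominators in a row of the Pad\'e table find the nearest poles of a
meromorphic function. Second, when the background is a non-constant
trigonometric polynomial, as for ARMA data, we prove matching upper and
lower bounds for the posterior rate of $\eta$ and of each root. Third,
under the smoothness assumption of \citet{K19} alone, the posteriors of
$\theta$ and $c$ generically have no limit. This last step uses a category
argument in the manner of \citet{F65}.

Section~\ref{sec:model} recalls the likelihood and the prior.
Section~\ref{sec:results} contains the three theorems, and
Section~\ref{sec:examples} applies them to specific time series.
Section~\ref{sec:conclusion} discusses what remains open. All proofs are
collected in Appendix~\ref{sec:proofs}.

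\section{Corrected likelihood and joint prior}\label{sec:model}
Let $\Z_n=(Z_1,\ldots,Z_n)^T$ be a sample from a stationary, centred
Gaussian time series with spectral density $f_0$, and let $P_{n,f_0}$ be
its law. We write frequencies as $\lambda=\pi x$. Spectral densities are
thus functions of $x\in[0,1]$, extended evenly with period $2$, and the
Fourier frequencies are $\omega_j=2j/n$. The norms $\|\cdot\|_2$,
$\|\cdot\|_\infty$ and $\|\cdot\|_{C^1}$ refer to $[0,1]$.

\subsection{Corrected likelihood revisited}
Fix $p\geq1$. The working model is the causal Gaussian AR($p$) model with
unit innovation variance and polynomial
\[
\phi_{\ba}(z)=1-\sum_{l=1}^pa_lz^l=\prod_{l=1}^p(1-z_lz),\qquad |z_l|<1.
\]
We call the $z_l$ its roots. Its exact likelihood is
$p_{\text{param}}(\cdot|\ba)$, and its spectral density is
$\fp=1/A_{\ba}$, where
\[
A_{\ba}(x)=2\pi\,\phi_{\ba}(e^{\ii\pi x})\phi_{\ba}(e^{-\ii\pi x})
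=2\pi\prod_{l=1}^p(1-2z_l\cos\pi x+z_l^2).
\]
Let $F_n$ be the real orthogonal Fourier matrix, and let $D_n(g)$ be the
diagonal matrix of the values of $g$ at the frequencies of the rows of
$F_n$. The Whittle likelihood $p^W(\cdot|f)$ is the density of
$N(0,F_n^TD_n(2\pi f)F_n)$. The corrected likelihood is the density
\begin{equation}\label{eq:corrected}
p^C(\Z_n|f,\ba)=\det(C_n)^{-1/2}\,
p_{\text{param}}(F_n^TC_n^{-1/2}F_n\Z_n|\ba),\qquad C_n=D_n(fA_{\ba}).
\end{equation}

\subsection{Prior for the correction and the working model}
With $\theta=(\ba,\eta)$ and $m=k-1$, the spectral density is modelled as
\[
f=c\,A_{\ba}^{-\eta},\qquad c=\sum_{i=0}^mb_iB_{i,m},\qquad
b_i=k\tau\,G\Big(\frac ik,\frac{i+1}k\Big],
\]
where $B_{i,m}(x)=\binom mix^i(1-x)^{m-i}$. The prior $\Pi$ has the
following independent components.
\begin{itemize}
\item[(P1)] $k\geq1$ has probabilities proportional to
$\exp(-\vartheta k\log k)$ with $\vartheta>0$, and $\tau$ has an inverse
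gamma density $p_\tau$.
\item[(P2)] $G$ is a Dirichlet process with base measure $MG_0$, where
$M>0$ and $G_0$ has a probability density on $[0,1]$ that is bounded and
bounded away from zero.
\item[(P3)] $\eta$ is uniform on $[0,1]$, and the partial autocorrelations
$\rho_1,\ldots,\rho_p$ of the working model are uniform on $(-1,1)$.
\end{itemize}
This is the prior of Section~3.4 of \citet{K19}. As in their consistency
theorem, the Dirichlet process is not truncated and all Fourier
frequencies are kept. We write $\Pi_n(\cdot|\Z_n)$ for the posterior under
\eqref{eq:corrected}. A statement is said to hold \emph{a posteriori} if its
posterior probability tends to one in $P_{n,f_0}$-probability.

\section{Posterior behaviour of the working model}\label{sec:results}

\subsection{Concentration at the singularities}
\begin{ass}\label{ass}
The true spectral density is $f_0=h_0A_{\ba_0}^{-\eta_0}$, where
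\begin{enumerate}
\item $h_0$ is even, $2$-periodic, positive and real analytic on
$\mathbb R$;
\item $0<\eta_0\leq1$, and the roots $z_{0,1},\ldots,z_{0,p}$ of $\ba_0$ are
distinct, with $0<|z_{0,l}|<1$.
\end{enumerate}
\end{ass}
Put $\theta_0=(\ba_0,\eta_0)$. Let $\zeta_l$ be a solution of
$2\cos\pi\zeta=z_{0,l}+1/z_{0,l}$ with $0\leq\Re\zeta\leq1$. It is a simple
zero of $A_{\ba_0}$, with $\pi\Re\zeta_l=|\arg z_{0,l}|$ and
$\pi|\Im\zeta_l|=\log(1/|z_{0,l}|)$. Consider the ellipses
\[
E_R=\big\{x\in\mathbb C:|x|+|x-1|\leq(R+R^{-1})/2\big\},\qquad R>1,
\]
and define $R_l>1$ by $\zeta_l\in\partial E_{R_l}$. Sharp spectral peaks
correspond to values of $R_l$ close to one.

\begin{theorem}\label{thm:locate}
Fix $p$, a function $h_0$ as in Assumption~$\mathcal A$.\ref{ass}, and
$0<\delta<1/2$. There is $R^*=R^*(h_0,p,\delta)\in(1,\infty]$ such that
$h_0$ is analytic on $E_R$ for $R<R^*$ and the following holds. If
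$\theta_0$ is as in Assumption~$\mathcal A$.\ref{ass}, with $R_l<R^*$ and
$h_0(\zeta_l)\neq0$ for all $l$, then a posteriori
\[
|\theta-\theta_0|+\|c-h_0\|_\infty\leq n^{-1/2+\delta}.
\]
If $h_0$ is entire, one can take $R^*=\infty$.
\end{theorem}

\begin{remark}
The background $h_0$ need not be close to a constant, so the working model
may fit very badly. The reason for the concentration is, informally, as
follows. Given $\theta$, the polynomial $c$ has to approximate
$f_0A_{\ba}^\eta$ to about $n^{-1/2}$, and each coefficient needed for this
costs prior mass. The value $\theta_0$ is the only one that removes all the
singularities $\zeta_l$, and it therefore needs far fewer coefficients than
any other.
\end{remark}

\subsection{Exact rate and lower bounds}
The next theorem is the main result. It shows that $\delta=0$ is
impossible in Theorem~\ref{thm:locate} and identifies the missing factor.
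Let $z_l$ denote the root of $\ba$ closest to $z_{0,l}$, and put
\[
\kappa_n=\frac{\log n}{2\log\log n},\qquad R_{\min}=\min_lR_l .
\]

\begin{theorem}\label{thm:rate}
Let Assumption~$\mathcal A$.\ref{ass} hold, where $h_0$ is a non-constant
trigonometric polynomial with $h_0(\zeta_l)\neq0$ for all $l$.
\begin{itemize}
\item[(a)] If $R>R_l$, then $|z_l-z_{0,l}|\leq n^{-1/2}R^{\kappa_n}$ a
posteriori. If $R>R_{\min}$, then $|\eta-\eta_0|\leq n^{-1/2}R^{\kappa_n}$ a
posteriori.
\item[(b)] In $P_{n,f_0}$-probability,
\begin{align*}
\sup_{z\in\mathbb C}\Pi_n\big(|z_l-z|\leq n^{-1/2}R^{\kappa_n}\,\big|\,\Z_n\big)&\to0
&&\text{if }1<R<R_l,\\
\sup_{t\in\mathbb R}\Pi_n\big(|\eta-t|\leq n^{-1/2}R^{\kappa_n}\,\big|\,\Z_n\big)&\to0
&&\text{if }1<R<R_{\min}.
\end{align*}
\item[(c)] There is $C<\infty$ such that a posteriori
\[
\tfrac1{10}\sqrt{\kappa_n/n}\leq\|\log(f/f_0)\|_2\leq(\log n)^C/\sqrt n .
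\]
\end{itemize}
\end{theorem}

\begin{remark}
Parts (a) and (b) give
$|\eta-\eta_0|=n^{-1/2}R_{\min}^{(1+o(1))\kappa_n}$ under the posterior, and
each root has its own rate of this form. The factor $R^{\kappa_n}$ exceeds
every power of $\log n$. Hence $\theta$ is learned more slowly than the
whole curve $f$. Since the centre in (b) is arbitrary, the lower bound also
applies to the diameter of any credible set of fixed positive level.
\end{remark}

\subsection{Generic non-convergence}
For $\alpha>1$ let $\mathcal F_\alpha$ be the set of strictly positive
spectral densities whose autocovariances satisfy
$\sum_j(1+|j|)^\alpha|\gamma(j)|<\infty$, with this sum as the norm. For every
$f_0\in\mathcal F_\alpha$ and fixed $\theta$, Theorem~3.2 of \citet{K19}
states that the posterior of $c$ converges to $f_0A_{\ba}^\eta$ when $\tau$
is known. Under the joint prior there is typically no limit.

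\begin{theorem}\label{thm:generic}
For every $\alpha>1$ there is a dense $G_\delta$ subset of
$\mathcal F_\alpha$ whose elements $f_0$ have the following property. For
every causal $\ba_*$ and every $\eta_*\in[0,1]$ there is a sequence of sample
sizes along which, for all $\epsilon>0$,
\[
\Pi_n\big(|\theta-(\ba_*,\eta_*)|+\|c-f_0A_{\ba_*}^{\eta_*}\|_\infty>\epsilon
\,\big|\,\Z_n\big)\to0\quad\text{in $P_{n,f_0}$-probability.}
\]
\end{theorem}
For one and the same time series, the posterior mean of $\eta$ therefore
has every point of $[0,1]$ as a subsequential limit. The theorem concerns
the two factors of $f$. It does not assert that their product is
inconsistent.

\section{Examples}\label{sec:examples}

\subsection{ARMA data}
Let $\phi_{\ba_0}(B)Z_t=\psi(B)e_t$ be a causal and invertible Gaussian
ARMA($p,q$) process. Assume that the polynomials have exact degrees
$p,q\geq1$ and no common zero, and that $\phi_{\ba_0}$ has simple zeros. Then
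$\eta_0=1$, and $h_0(x)=\sigma^2\psi(e^{\ii\pi x})\psi(e^{-\ii\pi x})$ with
$\sigma^2=\E e_t^2$. Since
$h_0(\zeta_l)=\sigma^2\psi(z_{0,l})\psi(1/z_{0,l})\neq0$,
Theorem~\ref{thm:rate} applies. The confidence in the misspecified AR($p$)
model tends to one.

For instance, \citet{K19} simulate $Z_t=0.75Z_{t-1}+e_t+0.8e_{t-1}$. The
Yule--Walker fit of an AR(1) model converges to the lag-one autocorrelation
$2.48/2.84\approx0.873$. The joint posterior with $p=1$ converges to
$a_1=0.75$ and $\eta=1$ instead. Here $\zeta_1=\ii\log(4/3)/\pi$ and
$R_1\approx1.54$. Their Table~2 reports average confidences $0.601$, $0.635$
and $0.670$ for $n=64,128,256$. This trend agrees with the limit, although
these sample sizes are far too small to exhibit the rate.

\subsection{Other exponents and higher orders}
For $(1-a_0B)^dZ_t=e_t$ with $0<|a_0|<1$ and $0<d\leq1$, the background is
constant. Theorem~\ref{thm:locate} with $p=1$ shows that $\eta$ converges to
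the fractional exponent $d$.

Now take a causal and invertible ARMA process with more than $p$
autoregressive roots. Single out $p$ distinct roots, closed under
conjugation, and collect the rest of the spectral density in $h_0$. For
fixed $h_0$, Theorem~\ref{thm:locate} applies as soon as these $p$ roots are
close enough to the unit circle. The working model then recovers exactly
these roots, without asymptotic bias from the others, and again
$\eta\to1$.

\section{Conclusion}\label{sec:conclusion}
Under the conditions of Theorem~\ref{thm:locate}, the working model of the
corrected likelihood locates singularities of the spectral density, and
the model confidence estimates their exponent. This supports the advice of
\citet{K19} to use a small working model for the prominent peaks. It also
shows that a value of $\eta$ near one does not indicate that the working
model is correct. For the ARMA processes above we have found the exact
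price of letting a nonparametric correction stand in for the moving
average part. Under smoothness alone, the split into working model and
correction generically has no limit.

Several questions remain. We do not treat multiple roots, working orders
larger than the number of singularities, or non-Gaussian data. The
threshold $R^*$ is not explicit when the background is not entire. Finally,
the lower bounds concern the spread of the posterior and leave open how
fast the posterior mean converges.

\appendix
\section{Appendix: Proofs}\label{sec:proofs}
Until the proof of Theorem~\ref{thm:generic},
Assumption~$\mathcal A$.\ref{ass} is in force and $n$ is large. The letter $C$
denotes positive constants that may change from line to line. Put
\[
L=\tfrac12\log n,\qquad\epsilon_n=L^6n^{-1/2},\qquad A_0=A_{\ba_0},\qquad
h_\theta=f_0A_{\ba}^\eta .
\]
Thus $f/f_0=c/h_\theta$ and $h_{\theta_0}=h_0$, and $\|h_\theta\|_\infty\leq C$
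for all $\theta$.

For $f_0\in\mathcal F_\alpha$ with $\alpha>1$, the law $P_{n,f_0}$ and the
Whittle law with density $p_0=p^W(\cdot|f_0)$ are mutually contiguous
(\citealp{CGR04b}; see also Theorem~3.1 of \citealp{K19}). We may therefore
prove Theorems~\ref{thm:locate} and~\ref{thm:rate} under $p_0$. Let
$\Lambda_n=p^C(\Z_n|f,\ba)/p_0(\Z_n)$. By Fubini's theorem, every set $B$ of
parameters satisfies
\begin{equation}\label{eq:fubini}
\E\int_B\Lambda_n\,d\Pi=\Pi(B).
\end{equation}

The prior of $\ba$ has a positive continuous density on the causal region,
because the map from partial autocorrelations to coefficients is a
diffeomorphism \citep{BS73}. Given $k$, the vector $b$ has density
\begin{equation}\label{eq:density}
\Gamma(M)k^{-M}\tau^{1-M}p_\tau(\tau)
\prod_{i=0}^m\frac{b_i^{\alpha_i-1}}{\Gamma(\alpha_i)},\qquad
\tau=\frac1k\sum_ib_i=\int_0^1c,
\end{equation}
where $\alpha_i=MG_0(i/k,(i+1)/k]\asymp1/k$ and $\sum_i\alpha_i=M$. If
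$k\geq2$ and all $b_i$ lie in a fixed compact interval in $(0,\infty)$, the
logarithm of \eqref{eq:density} is $O(k\log k)$ and is $O(k)$-Lipschitz for
the maximum norm.

\subsection{Polynomial estimates}
We use the following classical facts, where $\|\cdot\|_{E_R}$ is the supremum
norm on $E_R$. A polynomial $Q$ of degree $d$ satisfies
$\|Q'\|_\infty\leq2d^2\|Q\|_\infty$ (Markov) and
$\|Q\|_{E_R}\leq R^d\|Q\|_\infty$ (Bernstein). If $g$ is analytic on $E_S$, its
$j$-th Chebyshev coefficient on $[0,1]$ is at most $2S^{-j}\|g\|_{E_S}$ in
modulus. Moreover, the three circles theorem gives
\begin{equation}\label{eq:three}
\|g\|_{E_R}\leq\|g\|_\infty^{1-t}\|g\|_{E_S}^t,\qquad t=\log R/\log S,\quad1<R<S.
\end{equation}
We write $T_Jg$ for the Chebyshev series of $g$ truncated at degree $J$.

Let $g$ be a sum of two products $Q\psi$, where each $Q$ is a polynomial of
degree at most $L^3$ with $\|Q\|_\infty\leq L^C$, and each $\psi$ is analytic
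and bounded by $C$ on a fixed ellipse. Then
\begin{equation}\label{eq:norms}
\|g\|_{C^1}\leq L^C(\|g\|_w+n^{-1}),\qquad
\|g\|_w^2=\int_0^1x(1-x)g(x)^2\,dx .
\end{equation}
Indeed, truncating each $\psi$ at degree $\lfloor L^3\rfloor$ changes $g$ by at
most $e^{-L^3/C}$ in $C^1$. By Markov's inequality, a polynomial of degree
$d$ stays above half its maximal modulus on an interval of length
$1/(4d^2)$, which gives \eqref{eq:norms} for the truncation.

\begin{lemma}\label{lem:bern}
Bernstein coefficients are taken in the basis $B_{0,m},\ldots,B_{m,m}$.
\begin{itemize}
\item[(a)] Let $1\leq d\leq m$, $y=\sqrt{d/m}$, $x_*\in[0,1]$ and
$0\leq r\leq d$. The $i$-th Bernstein coefficient of $((x-x_*)/y)^r$ has
modulus at most $\exp(y|i-mx_*|+d/2)$.
\item[(b)] There is an integer $K_1=K_1(h_0)$, equal to $1$ if $h_0$ is entire,
such that the Bernstein coefficients of $T_Jh_0$ are $h_0(i/m)+o(1)$ as
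$J\to\infty$, uniformly in $m\geq K_1J$ and $i$.
\item[(c)] If $V=\sum_iV_iB_{i,m}$ has degree less than $d\leq m$, then
$\sum_iV_ib_iB_{i,m}=V\star c$, where
\[
(V\star g)(x)=\sum_{r<d}\frac{(x(1-x))^r\,V^{(r)}(x)\,g^{(r)}(x)}{r!\,(m)_r},
\qquad(m)_r=\frac{m!}{(m-r)!}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Let $X_1,\ldots,X_m$ be independent Bernoulli($x$) variables with sum $X$, so
that $c(x)=\E b_X$.

(a) Let $r\geq1$. The $r$-th elementary symmetric function $e_r$ of the
numbers $t_j=X_j-x_*$ depends only on $X$ and has mean
$\binom mr(x-x_*)^r$. So the $i$-th Bernstein coefficient of $(x-x_*)^r$ is
$e_r/\binom mr$ evaluated at $X=i$. Apply Cauchy's estimate to
$\prod_j(1+zt_j)$ on $|z|=y$, using
\begin{equation}\label{eq:elem}
|1+w|\leq\exp(\Re w+|w|^2/2).
\end{equation}
This gives $|e_r|\leq y^{-r}\exp(y|i-mx_*|+d/2)$. Finally
$\binom mr\geq(m/r)^r\geq y^{-2r}$.

(b) The $T_Jh_0$ converge uniformly on a complex $\varrho$-neighbourhood of
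$[0,1]$, and we may take $\varrho=3$ if $h_0$ is entire. Expand $T_Jh_0$ at
$x_*=i/m$ and apply (a) with $d=r$ to the $r$-th term. The $i$-th
coefficient then differs from $T_Jh_0(i/m)$ by at most
$C\sum_{r=1}^J(er/(m\varrho^2))^{r/2}$. For $K_1=\lceil2e/\varrho^2\rceil$ the
terms are at most $2^{-r/2}$, so the sum tends to zero by dominated
convergence.

(c) For $0<x<1$ the products $\prod_{j\in I}(X_j-x)/\sqrt{x(1-x)}$,
$I\subset\{1,\ldots,m\}$, form an orthonormal basis. If $|I|=r$, the
coefficient of $b_X$ is $(x(1-x))^{r/2}c^{(r)}(x)/(m)_r$, by the formula for
the derivatives of a Bernstein polynomial in terms of differences of its
coefficients. Parseval's identity for $\E V_Xb_X$ is the assertion.
\end{proof}

\subsection{Likelihood estimates}
Let $\bY=F_n^TC_n^{-1/2}F_n\Z_n$ and $\xi_t=Y_t-\sum_la_lY_{t-l}$, with indices
modulo $n$. Parseval's identity gives
$\sum_{t=1}^n\xi_t^2=\Z_n^TF_n^TD_n(2\pi f)^{-1}F_n\Z_n$. Also
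$\prod_{j=0}^{n-1}|\phi_{\ba}(e^{\ii\pi\omega_j})|=\prod_l|1-z_l^n|$. Let
$\Gamma_{\ba}$ be the $p\times p$ autocovariance matrix of the working model
and $\bY_p=(Y_1,\ldots,Y_p)^T$. Then
\begin{equation}\label{eq:boundary}
\log\frac{p^C(\Z_n|f,\ba)}{p^W(\Z_n|f)}
=-\sum_l\log|1-z_l^n|-\frac12\log\det\Gamma_{\ba}
-\frac12\bY_p^T\Gamma_{\ba}^{-1}\bY_p+\frac12\sum_{t=1}^p\xi_t^2 .
\end{equation}
In particular, the two precision matrices differ by a matrix of rank at most
$2p$.

\begin{lemma}\label{lem:lan}
Put $u=\log(f/f_0)$. Uniformly over
$|\ba-\ba_0|+\|u\|_{C^1}\leq n^{-2/5}$,
\[
\log\Lambda_n=W_n+S_n(u)-\frac n4\|u\|_2^2+o_P(1).
\]
Here $W_n=O_P(1)$ does not depend on the parameters, and $S_n$ is a random
linear functional on $C^1[0,1]$ of norm $O_P(\sqrt n)$.
\end{lemma}
\begin{proof}
Let $U_j$ be the periodogram at $\omega_j$ divided by $f_0(\omega_j)$. Under
$p_0$ the $U_j$, $0\leq j\leq n/2$, are independent with mean one and variance
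at most two, and $U_{n-j}=U_j$. Put
$S_n(u)=\frac12\sum_{j=0}^{n-1}(U_j-1)u(\omega_j)$. Summation by parts and
Kolmogorov's maximal inequality give the bound on its norm. By Taylor
expansion,
\begin{align*}
\log\frac{p^W(\Z_n|f)}{p_0(\Z_n)}
&=-\frac12\sum_j\big\{u(\omega_j)+U_j(e^{-u(\omega_j)}-1)\big\}\\
&=S_n(u)-\frac14\sum_ju(\omega_j)^2-\frac12S_n(u^2)+O_P(n\|u\|_\infty^3).
\end{align*}
This equals $S_n(u)-\frac n4\|u\|_2^2+o_P(1)$ uniformly.

Each $Y_t$ is a linear functional of $(fA_{\ba})^{-1/2}\in C^1[0,1]$. The same
maximal inequality, applied to the independent entries of $F_n\Z_n$, shows
that its norm is $O_P(1)$. Only $2p$ of the $Y_t$ enter
\eqref{eq:boundary}. Hence \eqref{eq:boundary} is uniformly within $o_P(1)$
of its value $W_n$ at $(f_0,\ba_0)$, and $W_n=O_P(1)$.
\end{proof}

\begin{lemma}\label{lem:global}
For a suitable constant $C_0$ let
\[
\cG_n=\{k\leq L^3,\ \|c\|_\infty\leq C_0,\ \|c-h_\theta\|_2\leq\epsilon_n\}.
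\]
Then $\int_{\cG_n^c}\Lambda_n\,d\Pi\leq e^{-L^3/2}$ with probability tending to
one.
\end{lemma}
\begin{proof}
Consider the sieve on which $k\leq L^3$, $\max_i|\log b_i|\leq L^7$ and
$\min_{[0,1]}A_{\ba}\geq e^{-L^7}$. Its complement has prior mass
$O(e^{-L^3})$, for the following reasons. The tail of $k$ is given by (P1),
and $\log\tau$ has exponential tails. A Dirichlet weight is below
$t\leq1/2$ with probability at most $Ct^{1/(Ck)}$. Finally, the
Durbin--Levinson recursion gives $A_{\ba}\geq2\pi\prod_l(1-|\rho_l|)^2$. By
\eqref{eq:fubini} we may restrict attention to the sieve.

Let $\chi(t)=\min(1,\log^2t)$, and let $B$ be the part of the sieve on which
$\sum_{j=0}^{n-1}\chi((f/f_0)(\omega_j))>L^{11}$. The covariance matrix of
\eqref{eq:corrected} is
$\Sigma=F_n^TC_n^{1/2}F_n\Sigma_{\ba}F_n^TC_n^{1/2}F_n$, where $\Sigma_{\ba}$ is
the Toeplitz matrix of the spectral density $1/A_{\ba}$. On the sieve, for
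given $k$, the norms of $\Sigma$ and $\Sigma^{-1}$ and the Lipschitz constant
of $(b,\theta)\mapsto\Sigma$ are therefore at most $e^{CL^7}$. So $B$ splits
into at most $e^{CL^{10}}$ cells, each containing a point whose covariance
$\Sigma_*$ satisfies $(1+1/n)^{-1}\Sigma_*\leq\Sigma\leq(1+1/n)\Sigma_*$
throughout the cell. On the cell $p^C\leq e\,p_*$, where $p_*$ is the density
of $N(0,(1+1/n)\Sigma_*)$.

Let $\Sigma_0$ be the covariance of $p_0$, and let $\mu_j$ be the eigenvalues
of $(1+1/n)^{-1}\Sigma_0^{1/2}\Sigma_*^{-1}\Sigma_0^{1/2}$. Up to the scalar
factor, this matrix differs from $F_n^TD_n(f_0/f)F_n$ by rank at most $2p$.
Such a perturbation changes the eigenvalue counting function by at most
$2p$. As $\chi$ has total variation $2$ and is $2$-Lipschitz in $\log t$, we
get $\sum_j\chi(\mu_j)\geq L^{11}-4p-2$. Hence
\[
\int\sqrt{p_*p_0}=\prod_j\cosh\big(\tfrac12\log\mu_j\big)^{-1/2}
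\leq e^{-L^{11}/C}.
\]
Markov's inequality for $\sqrt{p_*/p_0}$ and a union bound over the cells give
$\sup_B\Lambda_n\leq e^{-L^3}$ with probability tending to one.

It remains to show that the rest of the sieve lies in $\cG_n$. There
$c\leq eh_\theta\leq C$ at all but $L^{11}$ of the Fourier frequencies in
$[0,1]$. Every point is within $CL^{11}/n$ of one of the remaining
frequencies, and $\|c'\|_\infty\leq2L^6\|c\|_\infty$. So $\|c\|_\infty\leq C_0$,
and consequently $(c-h_\theta)^2\leq C\chi(c/h_\theta)$. The function $c$ has at
most $k$ monotone pieces, and $A_{\ba}^\eta$ has at most $p$. Thus
$(c-h_\theta)^2$ has total variation $O(L^3)$. Comparison with the Riemann sum
gives $\|c-h_\theta\|_2^2\leq CL^{11}/n\leq\epsilon_n^2$.
\end{proof}

The next lemma is the usual comparison of prior masses, as in \citet{GV07}
and \citet{C08}.

\begin{lemma}\label{lem:remove}
Let $J_n\to\infty$ with $J_n=O(L)$ and
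$\|T_{J_n}h_0-h_0\|_{C^1}\leq n^{-1/2}$, and put $m_n=K_1J_n$. If
$\Pi(B_n\cap\cG_n)\leq\exp(-(1+\delta)m_nL)$ for some $\delta>0$, then
$\cG_n\setminus B_n$ holds a posteriori.
\end{lemma}
\begin{proof}
Let $b^*$ be the Bernstein coefficients of $T_{J_n}h_0$ in degree $m_n$.
Consider the set where $m=m_n$, $\max_i|b_i-b_i^*|\leq n^{-1/2}/m_n$ and
$|\theta-\theta_0|\leq n^{-1/2}$. By Lemma~\ref{lem:bern}(b),
\eqref{eq:density} and (P1), its prior mass is at least
$\exp(-(1+o(1))m_nL)$. On it $\|\log(f/f_0)\|_{C^1}=O(n^{-1/2})$, so
$\log\Lambda_n=O_P(1)$ uniformly by Lemma~\ref{lem:lan}. Thus
$\int\Lambda_n\,d\Pi\geq\exp(-(1+\delta/2)m_nL)$ with probability tending to
one. Now use \eqref{eq:fubini} and Lemma~\ref{lem:global}.
\end{proof}

\subsection{Excluding corrections of high degree}
The density \eqref{eq:density} is unbounded, so small volume does not imply
small prior mass. We use instead that multiplying the weights by bounded
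factors changes the prior only by a bounded factor. This is a
finite-dimensional form of the quasi-invariance of the gamma process
\citep{TVY01}. A set with many disjoint images under such maps must have
small mass.

\begin{lemma}\label{lem:ball}
There is $\gamma>0$, depending only on $h_0$ and $p$, such that for large $n$,
all $\theta$ and $\sqrt L\leq m\leq L^3$,
\[
\Pi\big(\|c-h_\theta\|_2\leq\epsilon_n\,\big|\,k=m+1,\theta\big)
\leq\exp\big(-\gamma L\min(m,\sqrt{mL})\big).
\]
\end{lemma}
\begin{proof}
There are $\beta>0$ and $0<r_0\leq1/8$, depending only on $h_0$ and $p$, with
the following property. For all $\theta$ and $\theta_0$, some interval
$I\subset[1/4,3/4]$ of length $r_0$ has a complex $r_0$-neighbourhood on which
$h_\theta$ is analytic and $\beta\leq|h_\theta|\leq1/\beta$. To see this, choose
$I$ away from the at most $2p$ numbers $|\arg z|/\pi$, where $z$ is a nonzero
root of $\ba$ or $\ba_0$. All factors $1-ze^{\pm\ii\pi x}$ are then uniformly
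bounded away from zero near $I$.

Write $h=h_\theta$, and let $B$ be the set of $b\in(0,\infty)^k$ with
$\|c-h\|_2\leq\epsilon_n$. On $B$, $\tau$ stays in a fixed compact subset of
$(0,\infty)$, and $b_i\leq k\tau=O(L^3)$. For a small $\delta>0$, depending
only on $r_0$ and $\beta$, put
\[
d=\lfloor\delta\min(m,L)\rfloor,\qquad y=\sqrt{d/m}\leq\sqrt\delta .
\]
Choose $N\geq\max(1,r_0\sqrt{m/L}/3)$ points $x_\nu\in I$ at mutual distances
greater than $2\sqrt{L/m}$. The index blocks
$I_\nu=\{i:|i-mx_\nu|\leq\sqrt{mL}\}$ are disjoint. Let
$[g]_\nu\in\mathbb R^d$ consist of the first $d$ Taylor coefficients of
$s\mapsto g(x_\nu+ys)$. Its $\ell^1$ norm $|[g]_\nu|_1$ is submultiplicative in
$g$. In Steps 1--3, $b\in B$, and $C$ depends only on $r_0$ and $\beta$.

\emph{Step 1: $|c-h|\leq e^{-L/2}$ on the discs $|x-x_\nu|\leq y$.}
On the real points within $r_0/2$ of $I$, the function $c-h$ is
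$O(L^6)$-Lipschitz. The $L^2$ bound therefore gives
$|c-h|=O((L^6\epsilon_n^2)^{1/3})\leq e^{-3L/5}$ there. Consider the disc of
radius $Y=(r_0/2)\min(1,\sqrt{L/m})$ about $x_\nu$. On it
\[
|c(x)|\leq\max_ib_i\,(|x|+|1-x|)^m\leq\max_ib_i\,e^{CmY^2},
\]
so $|c-h|\leq e^{CL}$. In either half of this disc, the harmonic measure of
the arc at a point with $|x-x_\nu|\leq y$ is at most $Cy/Y\leq C\sqrt\delta$.
The two constants theorem proves the claim for small $\delta$.

\emph{Step 2: polynomial multipliers.}
For $v\in\mathbb R^d$ let $V(x)=\sum_{r<d}v_r((x-x_\nu)/y)^r$. For $r<d$,
\[
|[V^{(r)}]_\nu|_1\leq(my)^r|v|_1,\quad|[h^{(r)}/r!]_\nu|_1\leq C^{r+1},\quad
|[x(1-x)]_\nu|_1\leq1,\quad(m)_r\geq(m/2)^r .
\]
Hence the terms with $r\geq1$ contribute at most $Cy|v|_1$ to
$[V\star h]_\nu$. The term with $r=0$ is within $Cy|v|_1$ of $h(x_\nu)v$. For
small $\delta$, the linear map $M_\nu v=[V\star h]_\nu$ thus satisfies
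\begin{equation}\label{eq:inject}
|M_\nu v|_1\geq\tfrac12\beta|v|_1 .
\end{equation}
By Step 1 and Cauchy's estimate,
$|[(c-h)^{(r)}/r!]_\nu|_1\leq y^{-r}d\,4^de^{-L/2}$ for $r<d$. Therefore
\begin{equation}\label{eq:error}
|[V\star(c-h)]_\nu|_1\leq d\,8^de^{-L/2}|v|_1 .
\end{equation}

\emph{Step 3: acting on all blocks at once.}
Take $v^1,\ldots,v^N$ with $|v^\nu|_1\leq e^{-L/10}$, and let $V^\nu$ be the
corresponding polynomials centred at $x_\nu$. By Lemma~\ref{lem:bern}(a), their
Bernstein coefficients satisfy
\[
|V_i^\nu|\leq\exp(-L/10+t\sqrt d+d/2),\qquad t=|i-mx_\nu|/\sqrt m .
\]
For small $\delta$ this is at most $1/2$ on $I_\nu$. Put $w_i=1+V_i^\nu$ for
$i\in I_\nu$, and $w_i=1$ outside all blocks. Let
$c^w=\sum_iw_ib_iB_{i,m}$. By Lemma~\ref{lem:bern}(c),
\[
c^w-c-V^\nu\star c=\sum_{i\notin I_\nu}(w_i-1-V_i^\nu)\,b_iB_{i,m}.
\]
Hoeffding's inequality gives $B_{i,m}(x_\nu)\leq e^{-2t^2}$. With
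\eqref{eq:elem}, it follows that
$|B_{i,m}(x)|\leq\exp(-2t^2+Ct\sqrt d+Cd)$ for $|x-x_\nu|\leq y$. In the sum we
have $t^2>L\geq d/\delta$. For small $\delta$ the sum is therefore
$O(L^6e^{-L})$ on this disc. Together with Step 1 and \eqref{eq:error}, this
yields
\begin{equation}\label{eq:image}
\big|[c^w]_\nu-[h]_\nu-M_\nu v^\nu\big|_1\leq e^{-L/3}
\qquad\text{for all $b\in B$ and all $\nu$.}
\end{equation}

\emph{Step 4: counting.}
Let each of the $Nd$ coordinates of $(v^1,\ldots,v^N)$ run through
$e^{-L/4}\mathbb Z\cap[0,e^{-L/10}/d]$. This gives at least $e^{NdL/8}$
multipliers $w$. By \eqref{eq:inject} and \eqref{eq:image}, the sets
$wB=\{(w_ib_i)_i:b\in B\}$ are pairwise disjoint. Substitute
$b_i\mapsto w_ib_i$ in \eqref{eq:density}. Including the Jacobian, the product
changes by the factor $\prod_iw_i^{\alpha_i}\geq2^{-M}$, and $\tau$ remains in
a compact subset of $(0,\infty)$. So the mass of each $wB$ is at least a fixed
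multiple of the mass of $B$, which is therefore $O(e^{-NdL/8})$. Finally,
$Nd\geq(\delta r_0/6)\min(m,\sqrt{mL})$.
\end{proof}

\subsection{Locating the singularities}
The function $h_\theta$ may have branch points arbitrarily close to $[0,1]$. We
avoid them by working with its differential equation. Put
\[
q_\theta=\frac{h_0'}{h_0}+\eta\frac{A_{\ba}'}{A_{\ba}}-\eta_0\frac{A_0'}{A_0},
\qquad\cL_\theta g=A_0A_{\ba}h_0\,(g'-q_\theta g).
\]
Then $\cL_\theta h_\theta=0$ on $[0,1]$. On every ellipse on which $h_0$ is
analytic, the two coefficients of $\cL_\theta$ are analytic and bounded
uniformly in $\theta$.

\begin{lemma}\label{lem:ident}
Let $h_0$ be analytic on $E_R$ with $R>\max_lR_l$, and let $h_0(\zeta_l)\neq0$
for all $l$. Let parameters $\theta_n$ and polynomials $c_n$ satisfy
$\|c_n-h_{\theta_n}\|_2\to0$ and $\|\cL_{\theta_n}c_n\|_{E_R}\to0$. Then
$\theta_n\to\theta_0$, and for every $l$ and $R'\in(R_l,R]$,
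\[
|\eta_n-\eta_0|+|z_{n,l}-z_{0,l}|=O\big(\|\cL_{\theta_n}c_n\|_{E_{R'}}\big).
\]
\end{lemma}
\begin{proof}
It suffices to prove this along a further subsequence of any subsequence. So
assume that $\theta_n$ converges, possibly to the boundary of the parameter
space, and that $c_n-h_{\theta_n}\to0$ almost everywhere on $[0,1]$. Write
$A_n=A_{\ba_n}$. These functions converge locally uniformly to an entire
function $A_\infty\not\equiv0$.

Let $\Omega$ be the interior of $E_R$ without the finitely many zeros of
$A_0A_\infty h_0$. It is connected. In the equation
\begin{equation}\label{eq:ode}
c_n'=q_{\theta_n}c_n+\frac{\cL_{\theta_n}c_n}{A_0A_nh_0},
\end{equation}
the coefficient converges and the last term tends to zero, locally uniformly
on $\Omega$. At some point of $\Omega\cap[0,1]$, $c_n$ converges to a positive
number. By variation of constants along paths in $\Omega$, $c_n$ converges
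locally uniformly to a solution of the limiting homogeneous equation. This
solution is not identically zero, so it has no zero in $\Omega$.

Choose circles $\partial\Delta_l\subset\Omega$ bounding small discs $\Delta_l$
about the $\zeta_l$. We require that $\Delta_l$ contains no zero of
$A_0A_\infty h_0$ other than $\zeta_l$, and that $\cos\pi x$ maps the discs
injectively onto disjoint sets. For the given $l$ we also require
$\Delta_l\subset E_{R'}$. Let
$e_{n,l}=\sup_{\partial\Delta_l}|\cL_{\theta_n}c_n|$. By \eqref{eq:ode},
\begin{equation}\label{eq:logder}
c_n'/c_n=q_{\theta_n}+O(e_{n,l})\quad\text{on }\partial\Delta_l .
\end{equation}
Let $N_{n,l}$ and $\mu_{n,l}$ count the zeros of $c_n$ and $A_n$ in $\Delta_l$.
The argument principle gives
\[
N_{n,l}=\eta_n\mu_{n,l}-\eta_0+O(e_{n,l}).
\]
Since $N_{n,l}\geq0$ and $\eta_0>0$, we have $\mu_{n,l}\geq1$ for every $l$ and
large $n$. But $A_n$ is a polynomial of degree at most $p$ in $\cos\pi x$, so
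$\mu_{n,l}=1$ for every $l$. Then $N_{n,l}\leq1-\eta_0+o(1)<1$. Hence
$N_{n,l}=0$ and $\eta_n-\eta_0=O(e_{n,l})$.

Let $\zeta_{n,l}$ be the zero of $A_n$ in $\Delta_l$. Multiplying
\eqref{eq:logder} by $x-\zeta_l$ and integrating gives
$\eta_n(\zeta_{n,l}-\zeta_l)=O(e_{n,l})$. Finally,
$z_{0,l}=e^{\pm\ii\pi\zeta_l}$ and $z_{n,l}=e^{\pm\ii\pi\zeta_{n,l}}$ with the
same sign.
\end{proof}

\subsection{Proofs of the theorems}
\begin{proof}[of Theorem~\ref{thm:locate}]
Let $h_0$ be analytic on $E_S$. On $\cG_n$ put
$H=\cL_\theta c=\cL_\theta(c-h_\theta)$. Integration by parts and
\eqref{eq:norms} give
\[
\|H\|_w^2=\int_0^1x(1-x)H\,\cL_\theta(c-h_\theta)\,dx
\leq C\epsilon_n\|H\|_{C^1}\leq L^C\epsilon_n(\|H\|_w+n^{-1}).
\]
Using \eqref{eq:norms} once more, we obtain
\begin{equation}\label{eq:residual}
\|\cL_\theta c\|_\infty\leq L^Cn^{-1/2}\quad\text{on }\cG_n .
\end{equation}

Lemma~\ref{lem:remove} applies with $J_n=\lceil2L/\log S\rceil$. Define $K$ by
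$\gamma\min(K,\sqrt K)=3K_1/\log S$. By Lemmas~\ref{lem:remove}
and~\ref{lem:ball}, $\cG_n\cap\{m\leq KL\}$ holds a posteriori. Now define
$R^*$ by
\[
(K+1/\log S)\log R^*=\delta .
\]
Then $1<R^*<S$, and $R^*$ does not depend on $\theta_0$. The inequalities of
Markov and Bernstein give $\|\cL_\theta c\|_{E_S}\leq L^CS^m$ on $\cG_n$. By
\eqref{eq:three} with $t=\log R^*/\log S$ and by \eqref{eq:residual}, on
$\cG_n\cap\{m\leq KL\}$,
\[
\|\cL_\theta c\|_{E_{R^*}}\leq L^Cn^{-(1-t)/2}(R^*)^{KL}=L^Cn^{-1/2+\delta/2}.
\]
Lemma~\ref{lem:ident} applies to any sequence of points from these sets. Hence
$|\theta-\theta_0|\leq L^Cn^{-1/2+\delta/2}$ uniformly on them. For $\theta$
near $\theta_0$, the function $h_\theta$ is analytic on a fixed ellipse and
depends smoothly on $\theta$. So \eqref{eq:norms} gives
$\|c-h_\theta\|_{C^1}\leq L^Cn^{-1/2}$, while
$\|h_\theta-h_0\|_{C^1}\leq C|\theta-\theta_0|$. This proves the assertion, even
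with the $C^1$ norm.

If $h_0$ is entire, then $S$ is arbitrary, and $\gamma$ and $K_1$ do not depend
on it. As $S\to\infty$, we have $K\to0$ and $R^*\to\infty$.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:rate}]
By the preceding proof and a diagonal argument, there are deterministic sets
$\cH_n\subset\cG_n$ that hold a posteriori and on which, uniformly,
\begin{equation}\label{eq:H}
m=o(L),\quad|\theta-\theta_0|+\|c-h_0\|_{C^1}\leq n^{-1/2+o(1)},\quad
\|c-h_\theta\|_{C^1}\leq L^Cn^{-1/2}.
\end{equation}
Wherever \eqref{eq:H} holds, we have
\begin{equation}\label{eq:u}
u=\log(f/f_0)=(c-h_\theta)/h_0+O(n^{-1+o(1)})\quad\text{in }C^1 .
\end{equation}
This proves the upper bound in (c). Note that $\kappa_n\log\kappa_n\sim L$ and
$\log L=o(\kappa_n)$.

\emph{Step 1: the degree.}
Since $\|h_0\|_{E_S}\leq e^{CS}$, the $j$-th Chebyshev coefficient of $h_0$ is
at most $(C/j)^j$ in modulus. On the other hand,
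$\|h_0^{(m+1)}\|_\infty\geq1/C$ for all $m$, because $h_0$ is a non-constant
cosine polynomial. Write
$h_0-c=(T_{2m+2}h_0-c)+(h_0-T_{2m+2}h_0)$, and differentiate $m+1$ times.
Discs of radius one centred in $[0,1]$ lie in $E_6$. Cauchy's estimate and
Bernstein's inequality therefore give
\[
1/C\leq(m+1)!\,C^{m+1}\big\{\|c-h_0\|_\infty+(m+1)^{-2m-2}\big\}.
\]
As $h_0$ is not a polynomial, $m\to\infty$ uniformly on $\cH_n$. Hence
$\|c-h_0\|_\infty\geq\exp(-m\log m-Cm)$, and \eqref{eq:H} forces
$m\geq(1-o(1))\kappa_n$. In turn,
\begin{equation}\label{eq:trunc}
\|c-T_mh_0\|_\infty\leq n^{-1/2+o(1)}\quad\text{on }\cH_n .
\end{equation}

Let $Q$ be a polynomial of degree at most $m$. Its Taylor coefficients at $i/m$
are at most $6^m\|Q\|_\infty$ in modulus. By Lemma~\ref{lem:bern}(a) with $d=m$,
its Bernstein coefficients $Q_i$ satisfy
\begin{equation}\label{eq:coef}
\max_i|Q_i|\leq C^m\|Q\|_\infty=n^{o(1)}\|Q\|_\infty .
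\end{equation}
So for each $m$, the set $\cH_n$ confines $b$ to a cube of side
$n^{-1/2+o(1)}$. By Lemma~\ref{lem:bern}(b), its centre has coordinates
$h_0(i/m)+o(1)$. By \eqref{eq:density}, the cube has conditional prior mass at
most $\exp(-(1-o(1))mL)$. For any $\delta>0$, Lemma~\ref{lem:remove} with
$J_n=m_n=\lceil(1+\delta)\kappa_n\rceil$ now excludes
$m\geq(1+2\delta)\kappa_n$. After shrinking $\cH_n$, we may assume that
$m=(1+o(1))\kappa_n$ uniformly on it.

\emph{Step 2: proof of (a).}
Take $S=\sqrt{\kappa_n}$. On $\cH_n$, \eqref{eq:trunc} and the bound on the
Chebyshev coefficients give
\[
\|c-h_0\|_{E_{2S}}\leq(2S)^mn^{-1/2+o(1)}+\sum_{j>m}(2CS/j)^j
\leq S^mn^{-1/2+o(1)}.
\]
By Cauchy's estimate, the same bound holds for $(c-h_0)'$ on $E_S$. On $E_S$
the coefficients of $\cL_\theta$ are at most $e^{CS}=n^{o(1)}$, and
\[
|\cL_\theta h_0|=|h_0^2\,(\eta A_{\ba}'A_0-\eta_0A_0'A_{\ba})|
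\leq e^{CS}|\theta-\theta_0|.
\]
Hence $\|\cL_\theta c\|_{E_S}\leq S^mn^{-1/2}e^{o(L)}$. For fixed $R>1$, the
exponent in \eqref{eq:three} is $t=O(1/\log L)$. With \eqref{eq:residual} we
obtain
\[
\|\cL_\theta c\|_{E_R}\leq L^Cn^{-1/2}R^me^{o(L/\log L)}
=n^{-1/2}R^{\kappa_n}e^{o(\kappa_n)}.
\]
This holds for every fixed $R$, so Lemma~\ref{lem:ident} proves (a). For $\eta$
we use the index $l$ with $R_l=R_{\min}$.

\emph{Step 3: proof of (b).}
Near $\theta_0$, use as coordinates $\eta$, the real roots, and the real and
imaginary parts of the roots in the upper half plane. As the roots are simple,
this is an analytic chart. In it the prior has a positive continuous density on
$\{\eta\leq1\}$.

Let $\mathbf e$ be the coordinate direction that increases $\Re z_l$, and let
$\psi$ be the derivative of $h_\theta$ at $\theta_0$ in this direction. Then
$\psi=\eta_0h_0\,\partial_{\mathbf e}\log A_{\ba}$ involves only the factors of
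$A_0$ that belong to $z_{0,l}$ and its conjugate. Their zeros are
$\pm\zeta_l+2\mathbb Z$ and $\pm\bar\zeta_l+2\mathbb Z$. So $\psi$ is analytic in
the interior of $E_{R_l}$, and $\|T_m\psi-\psi\|_{C^1}=O(\tilde R^{-m})$ for
every $1<\tilde R<R_l$.

Fix $1<R<R_l$ and an integer $N$, and put $r_n=n^{-1/2}R^{\kappa_n}$. On $\cH_n$
consider the translations
\[
\Phi_j(k,\theta,c)=(k,\ \theta+3jr_n\mathbf e,\ c+3jr_nT_m\psi),
\qquad j=1,\ldots,N.
\]
By \eqref{eq:coef}, they move $b$ by at most $n^{-1/2+o(1)}$. So $b$ stays
positive, and the prior density changes by a factor $1+o(1)$. By Taylor
expansion in $\theta$, the difference $c-h_\theta$ changes by
\[
3jr_n(T_m\psi-\psi)+O(n^{-1+o(1)})=O(n^{-1/2}e^{-\kappa_n/C})\quad\text{in }C^1 .
\]
Thus \eqref{eq:H} also holds at the image, and by \eqref{eq:u} the change in $u$
obeys the same bound. Since $\|u\|_{C^1}\leq L^Cn^{-1/2}$ and
$L^Ce^{-\kappa_n/C}\to0$, Lemma~\ref{lem:lan} shows that $\log\Lambda_n$ changes
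by $o_P(1)$, uniformly on $\cH_n$.

For any $z$, the images of $\cH_n\cap\{|z_l-z|\leq r_n\}$ under
$\Phi_1,\ldots,\Phi_N$ are disjoint. This set therefore has posterior mass at
most $(1+o_P(1))/N$, uniformly in $z$. As $N$ is arbitrary, the first statement
of (b) follows.

For the second statement, let $\mathbf e$ be the direction that decreases
$\eta$. The translations keep $\eta$ in $[0,1]$ because $\eta_0>0$. Now
$\psi=-h_0\log A_0$ is analytic in the interior of $E_{R_{\min}}$, and the same
argument applies.

\emph{Step 4: the lower bound in (c).}
Let $r=\sqrt{\kappa_n/n}/10$, and fix $k$ and the data. Let $B$ be the part of
$\cH_n$ with this $k$ and $\|u\|_2\leq r$. Consider the $k$-dimensional space of
functions $v=Q/h_0$ with $\deg Q\leq m$. By comparison of volumes, its subset
$\{\|v\|_2\leq12r,\ S_n(v)\geq0\}$ contains at least $4^k/2$ points at mutual
distances at least $3r$. They satisfy $\|v\|_{C^1}\leq L^Cr$ by Markov's
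inequality.

For each of these points, the translation $c\mapsto c+h_0v$ changes $u$ by
$v+O(n^{-1+o(1)})$ in $C^1$. So the images of $B$ are disjoint. As in Step 3,
the prior density changes by a factor $1+o(1)$. By Lemma~\ref{lem:lan},
$\log\Lambda_n$ decreases by at most $\frac n4(13r)^2+o_P(1)$, uniformly in all
these choices, and $\frac n4(13r)^2<0.43\,\kappa_n$. With probability tending to
one, the posterior mass of $B$ is thus at most $3\cdot4^{-k}e^{\kappa_n/2}$ times
that of the order $k$. Summing over $k=(1+o(1))\kappa_n$ completes the proof.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:generic}]
The set $\mathcal F_\alpha$ is open in a Banach algebra of even periodic
functions, so it is a Baire space. This algebra contains the analytic functions
$A_{\ba}^{\pm\eta}$, and the cosine polynomials are dense in it. For
$\theta_*=(\ba_*,\eta_*)$ put
\[
d_n(f_0,\theta_*)=\E_{P_{n,f_0}}\int
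\min\big(1,|\theta-\theta_*|+\|c-f_0A_{\ba_*}^{\eta_*}\|_\infty\big)\,
d\Pi_n(\theta,c\,|\Z_n).
\]
For fixed $n$ this is continuous in $f_0$, since $P_{n,f_0}$ is continuous in
total variation. Hence the sets
$U(\theta_*,j)=\bigcup_{n\geq j}\{f_0:d_n(f_0,\theta_*)<1/j\}$ are open.

Let $\theta_*$ run through a countable dense set of parameters with $\eta_*>0$ and
distinct nonzero roots. Given $f\in\mathcal F_\alpha$, approximate
$fA_{\ba_*}^{\eta_*}$ by a positive cosine polynomial $h$. After adding a small
constant, $h$ does not vanish at the points $\zeta_l$ of $\ba_*$. Then
$hA_{\ba_*}^{-\eta_*}$ is as close to $f$ as we wish, and by
Theorem~\ref{thm:locate} it lies in $U(\theta_*,j)$ for all $j$. So each
$U(\theta_*,j)$ is dense, and the intersection of these countably many sets is a
dense $G_\delta$.

For $f_0$ in the intersection, $\liminf_nd_n(f_0,\theta_*)=0$ on a dense set of
$\theta_*$. The functions $d_n(f_0,\cdot)$ are equicontinuous at every point of
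the parameter space. So the same holds for every $\theta_*$, which is the
assertion.
\end{proof}

\end{document}
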